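\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{A Sharp Threshold for Adam with Vanishing Momentum Gain:\\
Global Polyak--Ruppert Efficiency or Self-Excited Oscillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
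\maketitle

\begin{abstract}
Let Adam run with step size of order $t^{-\alpha}$ and gains
$1-\beta_{1,t}\asymp t^{-\gamma}$, $1-\beta_{2,t}\asymp t^{-\delta}$. Does it
converge, and is its average efficient, when stability of the trajectory is not
assumed? For $1/2<\alpha\le\gamma<1$ and $0\le\delta\le1$ we show that the answer
is governed by $\kappa=\lim(1-\beta_{2,t})/(1-\beta_{1,t})$, with a sharp
threshold at $4$. If $\kappa<4$, Adam converges from every starting point on
smooth strongly convex problems, and its average obeys the Polyak--Ruppert
central limit theorem (CLT) with covariance $H^{-1}SH^{-1}$. If $\kappa>4$, which
includes every constant $\beta_2$, both conclusions fail on a problem with
quadratic risk in dimension at most two. The cause is parametric resonance: the
second-moment buffer feeds energy into the oscillation of the iterate and the
momentum. When $\alpha<\delta<\gamma$, this makes Adam unbounded with positive
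probability even when it estimates the mean of a Gaussian.
\end{abstract}

\section{Introduction}

Averaging turns stochastic gradient descent into an efficient one-pass
estimator. With steps of order $t^{-\alpha}$, $\alpha\in(1/2,1)$, the average
$\overline x_n=n^{-1}\sum_{t\le n}x_t$ satisfies
\begin{equation}\label{eq:clt}
 \sqrt n\,(\overline x_n-x^*)\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1}),
\end{equation}
where $H$ and $S$ are the Hessian and the gradient covariance at the minimizer
$x^*$ \cite{PJ,Ruppert}. For Adam \cite{Adam} to serve the same purpose, its
iterates must reach $x^*$, and its momentum and preconditioner must leave
\eqref{eq:clt} intact.

An and Huo \cite{AH} establish the second requirement for SA-Adam, which has
$1-\beta_{1,t}\asymp t^{-\gamma}$ with $\gamma\in(\alpha,1)$ and
$1-\beta_{2,t}\asymp1/t$. They assume the first: the trajectory is taken to stay
near $x^*$ and to converge at the optimal rate in fourth moment. Among their open
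problems are sharper rate conditions and an analysis that includes the
second-moment buffer in the state.

This paper determines when the assumed stability holds. Let
$\alpha,\gamma\in(1/2,1)$, let $1-\beta_{2,t}\asymp t^{-\delta}$ with
$\delta\in[0,1]$, and put $\kappa=\lim(1-\beta_{2,t})/(1-\beta_{1,t})$. On smooth
strongly convex problems, Adam behaves as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
 & $\kappa<4$ & $\kappa>4$\\
\midrule
$\gamma<\alpha$ & converges & converges\\
$\gamma\ge\alpha$ & converges, and \eqref{eq:clt} holds
 & convergence and \eqref{eq:clt} fail on some problem\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The role of resonance.}
For $\gamma>\alpha$, the iterate and the momentum buffer form an oscillator that
completes many periods in one damping time. The inverse preconditioner is its
mass. Lowering the mass while the momentum is large, and restoring it at the
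turning points, adds energy on every period, as when one pumps a swing. Adam does
this by itself. Its second-moment buffer grows near the turning points, where the
gradient is large, and decays while the iterate passes the minimizer. The
threshold $\kappa=4$ is the point at which this pumping can overcome the damping.

\subsection{Contributions}

\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item \emph{A sharp threshold for Adam} (Theorem~\ref{thm:main}). Below the
threshold we prove convergence and \eqref{eq:clt} with no hypothesis on the
trajectory and no bound on the gradients. For every schedule above it we
construct a problem with a stable oscillation. From any starting point, Adam is
captured with positive probability, and $\sqrt n(\overline x_n-x^*)$ is not tight.

\item \emph{Divergence for a Gaussian mean} (Theorem~\ref{thm:gauss}). If
$\alpha<\delta<\gamma$, no special construction is needed. Adam can be unbounded
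on the loss $x^2/2$ with additive Gaussian noise, although
$\beta_{1,t},\beta_{2,t}\to1$ and all three gains satisfy the Robbins--Monro
conditions. The proof rests on an explicit function of the state that the mean
motion of the second-moment buffer can only increase.

\item \emph{The stabilization rate that momentum requires}
(Corollary~\ref{cor:rate}). For $\gamma>\alpha$, preconditioner increments of
order $t^{-\beta}$ guarantee convergence if and only if $\beta>\gamma$. Even a
deterministic preconditioner that tends to the identity can cause almost sure
blow-up. The condition $\beta>(1+\alpha)/2$ of the momentum-free theory
\cite{AH0} is therefore not sufficient in general.
\end{enumerate}

\subsection{Related Work}

\emph{The constant $4$.} Belotto da Silva and Gazeau \cite{BG} and Barakat and
Bianchi \cite{BB} found that the energy of Adam's differential equation decreases
when $1-\beta_2\le4(1-\beta_1)$. In \cite{BB}, the strict inequality yields almost
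sure convergence when the three gains are proportional; see also \cite{BBHS}. The
energy in Section~\ref{sec:energy} is theirs, and our positive result carries it
to separated time scales. To our knowledge, the necessity of their condition was
not known, even for proportional gains. The regime $\gamma<\alpha$ follows from
the gradient-tracking argument of Guo et al.\ \cite{Guo} and is included to
complete the table.

\emph{Non-convergence of Adam.} The examples in \cite{Reddi,Zhang} use fixed
$\beta_1,\beta_2$ and skewed gradients, which bias the mean update. Bock and
Wei\ss{} \cite{BW} exhibit short cycles at constant step size. Ma, Wu and E
\cite{MWE} observe numerically, also at constant step size, that Adam becomes
unstable when $1-\beta_2$ is large compared with $1-\beta_1$. This is the closest
precedent for the phenomenon proved here. Wang and Ning \cite{WN} obtain
non-convergent trajectories of continuous-time AdamW from weight decay and a
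degenerate Hessian. Our examples have vanishing steps, strongly convex risk and
no weight decay, and they do not rely on skewness.

\emph{Averaged adaptive methods.} CLTs are known for constant momentum
\cite{Tang}, for convergent or stabilizing preconditioners \cite{LP,AH0}, and for
averaged Adam with fixed $\beta_1,\beta_2$, centered at a zero of the Adam vector
field \cite{DJ}. The summation by parts in Section~\ref{sec:clt} is that of
\cite{AH}, and the Lyapunov cross term follows \cite{GPS,AH}.

\emph{Methods.} Parametric resonance and averaging are classical \cite{SVM};
externally forced resonance in primal--dual learning is studied in \cite{Baelde}.
We also use perturbed test functions \cite{KY} and the principle that an
accessible attractor captures a stochastic approximation with positive
probability \cite{Benaim}. The versions we need are proved below.

\paragraph{Outline.}
Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:osc}
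and~\ref{sec:clt} treat general preconditioners, and Section~\ref{sec:adam}
treats Adam. The appendices contain the constructions and the remaining proofs.

\section{Setup and Assumptions}\label{sec:setup}

Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ with natural filtration $(\cF_t)$, and write
$\E_t=\E[\,\cdot\mid\cF_{t-1}]$. The risk is $F(x)=\E f(x,\zeta)$ on $\mathbb R^d$,
normalized so that $\min F=0$. Put
$\xi_t(x)=\nabla f(x,\zeta_t)-\nabla F(x)$, $\xi_t=\xi_t(x_t)$,
$\Delta_t=x_t-x^*$ and $\|u\|_P^2=u^\top Pu$. Constants $c,C>0$ may change from
line to line.

\subsection{Assumptions}

\begin{assumption}[Risk]\label{ass:F}
$F$ is $\mu$-strongly convex, $\nabla F$ is $L$-Lipschitz, and
$\|\nabla F(x)-H(x-x^*)\|\le C\|x-x^*\|^2$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
$\E\xi_t(x)=0$, $\E\|\xi_t(x^*)\|^4<\infty$, and
$\E\|\xi_t(x)-\xi_t(x')\|^4\le C\|x-x'\|^4$.
\end{assumption}

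A \emph{problem} is a loss and a data distribution satisfying both assumptions.

\subsection{The Adam Recursion}

With $g_t=\nabla f(x_t,\zeta_t)$, a deterministic $x_1$ and $m_0=0$, let
\begin{equation}\label{eq:mom}
 m_t=(1-\rho_t)m_{t-1}+\rho_tg_t,\qquad x_{t+1}=x_t-\eta_tP_tm_t .
\end{equation}
Adam is the choice
\begin{equation}\label{eq:adam}
 v_t=(1-r_t)v_{t-1}+r_t(g_t\odot g_t+\epsilon\mathbf 1),\qquad
 P_t=\mathrm{Diag}(v_t)^{-1/2},
\end{equation}
with $v_0=\epsilon\mathbf 1$ and $\epsilon>0$. Every statement and proof below
applies equally to the lagged form $P_t=\mathrm{Diag}(v_{t-1})^{-1/2}$ of
\cite{AH}. The gains $\rho_t=1-\beta_{1,t}$ and $r_t=1-\beta_{2,t}$ lie in $(0,1]$,
the steps are positive, and
\[
 \eta_t\sim\eta_0t^{-\alpha},\quad \rho_t\sim c_1t^{-\gamma},\quad
 r_t\sim c_2t^{-\delta},\qquad \alpha,\gamma\in(1/2,1),\quad\delta\in[0,1].
\]
In each of the three sequences, consecutive terms have ratio $1+O(1/t)$. Both
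bias corrections of \cite{AH} multiply $\eta_t$ by a deterministic factor that
preserves these conditions, so they are covered. We set
\[
 \kappa=\lim_t r_t/\rho_t\in[0,\infty],\qquad
 V(x)=\E[\nabla f(x,\zeta)\odot\nabla f(x,\zeta)]+\epsilon\mathbf 1 .
\]

\section{The Oscillator Framework}\label{sec:osc}

Define the frequency $\omega_t=\sqrt{\eta_t\rho_t}$, the damping ratio
$\nu_t=\rho_t/\omega_t$ and the scaled momentum $y_t=m_{t-1}/\nu_t$. Then
\eqref{eq:mom} becomes
\begin{equation}\label{eq:osc}
\begin{aligned}
 x_{t+1}-x_t&=-\omega_tP_t\bigl[(1-\rho_t)y_t+\omega_tg_t\bigr]
   =-\omega_t(1+O(1/t))P_ty_{t+1},\\
 y_{t+1}-y_t&=-\tilde\rho_ty_t+\tilde\omega_tg_t,
\end{aligned}
\end{equation}
with deterministic $\tilde\rho_t=\rho_t+O(1/t)$ and
$\tilde\omega_t=\omega_t(1+O(1/t))$. Always $\sum\omega_t^2<\infty$,
$\eta_t^2=o(1/t)$ and $1/t=o(\rho_t)$. If $\gamma\ge\alpha$, then also
$\rho_t=O(\omega_t)$ and $\omega_t=O(\eta_t)$.

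\subsection{A Resonance Obstruction}

The mechanism is easiest to see when the modulation is imposed from outside.

\begin{proposition}[Blow-up under a convergent preconditioner]\label{prop:mathieu}
Let $\gamma>\alpha$, $d=1$ and $g_t=x_t+\zeta_t$ with standard normal $\zeta_t$.
There is a deterministic sequence $P_t\in[1/2,3/2]$ with $P_t\to1$ and
$|P_t-P_{t-1}|=O(t^{-\gamma})$ for which \eqref{eq:mom} satisfies
$\limsup_t|x_t|\exp(-ct^{1-\gamma})=\infty$ almost surely, for some $c>0$.
\end{proposition}

\begin{proof}
Let $\theta_t=\sum_{s<t}\omega_s$. Take $P_t=1+4\nu_t\cos2\theta_t$ for large $t$,
and $P_t=1$ before. Its increments are $O(\nu_t\omega_t)=O(\rho_t)$.

Without noise, \eqref{eq:osc} shows that $a_t=e^{-i\theta_t}(x_t+iy_t)$ obeys the
real-linear recursion
\[
 a_{t+1}=\bigl(I+\rho_tM(\theta_t)+o(\rho_t)\bigr)a_t,\qquad
 M(\theta)a=-(4\cos2\theta+i)\,\frac{a-e^{-2i\theta}\bar a}{2i}.
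\]
The mean of $M$ over $\theta$ is $M_0:a\mapsto-a/2-i\bar a$, which has eigenvalues
$1/2$ and $-3/2$. Let $M_1$ be a periodic primitive of $M-M_0$, and put
$b_t=(I-\nu_tM_1(\theta_t))a_t$. Then $b_{t+1}=(I+\rho_tM_0+o(\rho_t))b_t$. Write
$b^+,b^-$ for the unstable and stable coordinates of $b$. For $t\ge T$, with $T$
large, the cone $|b^+|\ge|b^-|$ is invariant, and in it
$|b^+_{t+1}|\ge(1+\rho_t/3)|b_t^+|$. So some noise-free solution has norm at least
$\exp(2ct^{1-\gamma})$ for large $t$. By the first line of \eqref{eq:osc}, its
$x$-component is not $O(\exp(ct^{1-\gamma}))$.

Now condition on all samples except $\zeta_T,\zeta_{T+1}$. The state at time
$T+2$ is an invertible affine function of these two, so it has a density. The
states that lead to $x_t=O(\exp(ct^{1-\gamma}))$ form an empty set or a proper
affine subspace, which has probability zero.
\end{proof}

\subsection{Global Energy Bound}\label{sec:energy}

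Resonance is excluded by a one-sided bound on the growth of $P_t$, which need not
be predictable. Write $X_t=\cO(a_t)$ if there are events $\Omega_N$ with
$\mathbb P(\Omega_N)\to1$ and $\|X_t\mathbf 1_{\Omega_N}\|_{L^2}\le C_Na_t$ for all
$t$. We use the Robbins--Siegmund theorem \cite{RS} in the following form. If
$U_t,Z_t\ge0$ are adapted and $\E_t[U_t+Z_t]\le(1+a_t)U_{t-1}+a_t$ for a summable
deterministic sequence $a_t\ge0$, then almost surely $U_t$ converges and
$\sum Z_t<\infty$.

\begin{proposition}[Stability under one-sided growth]\label{prop:energy}
Let $\gamma\ge\alpha$. Suppose that $P_t$ is symmetric and $\cF_t$-measurable,
that $0\prec P_t\preceq p_+I$, and that for some constant $q<2$ and all $t$ beyond
a deterministic time,
\begin{equation}\label{eq:onesided}
 P_t\preceq(1+q\rho_t)P_{t-1}.
\end{equation}
Then $\sup_t\|x_t\|<\infty$ almost surely. If also
$\inf_t\lambda_{\min}(P_t)>0$ almost surely, then $x_t\to x^*$ almost surely, and
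\begin{equation}\label{eq:rates}
 \Delta_t=\cO(\eta_t^{1/2}),\qquad m_t=\cO(\rho_t^{1/2}).
\end{equation}
\end{proposition}

\begin{proof}
Put $K_t=\frac{\eta_t}{2\rho_t}\|m_t\|_{P_t}^2$ and $\cE_t=F(x_{t+1})+K_t$. These
are integrable, because $P_t$ is bounded and the gradients grow at most linearly
in $L^2$. All inequalities below are for large $t$.

\emph{Energy decrease.} Smoothness gives
$F(x_{t+1})\le F(x_t)-\eta_t\langle\nabla F(x_t),P_tm_t\rangle+Lp_+\omega_t^2K_t$.
Completing the square and using \eqref{eq:onesided},
\[
 K_t-\eta_t\langle\nabla F(x_t),P_tm_t\rangle
 \le\frac{\eta_t}{2\rho_t}\|m_t-\rho_t\nabla F(x_t)\|_{P_t}^2
 \le\frac{\eta_t(1+q\rho_t)}{2\rho_t}\|(1-\rho_t)m_{t-1}+\rho_t\xi_t\|_{P_{t-1}}^2 .
\]
The matrix $P_{t-1}$ is predictable, so the cross term has conditional mean zero.
The resulting coefficient of $K_{t-1}$ is $(1+q\rho_t)(1-\rho_t)^2(1+O(1/t))$.
Hence
\begin{equation}\label{eq:energy}
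 \E_t\cE_t\le\cE_{t-1}-(1-q/2)\rho_tK_{t-1}+C\omega_t^2(1+\cE_{t-1}).
\end{equation}
By Robbins--Siegmund, $\cE_t$ converges almost surely, so $x_t$ is bounded.

\emph{Rate.} Let $A_t=\{P_s\succeq I/N\text{ for all }s\le t\}$. For
$\vartheta\in(0,1)$ define
\[
 \cC_t=\frac{\vartheta^2}{\mu}\|m_t\|^2-\vartheta\langle\Delta_{t+1},m_t\rangle
 \ \ge\ -\frac\mu4\|\Delta_{t+1}\|^2\ \ge\ -\frac12\cE_t .
\]
The recursion gives
\begin{align*}
 \langle\Delta_{t+1},m_t\rangle&=(1-\rho_t)\langle\Delta_t,m_{t-1}\rangle
   +\rho_t\langle\Delta_t,g_t\rangle-2\rho_tK_t,\\
 K_t&\le3K_{t-1}+p_+\omega_t^2\|g_t\|^2,\\
 \E_t\|m_t\|^2&\le\|m_{t-1}\|^2+2L\rho_tF(x_t)+C\rho_t^2(1+F(x_t)).
\end{align*}
By convexity, $\E_t\langle\Delta_t,g_t\rangle\ge F(x_t)$. On $A_{t-1}$ we have
$\|m_{t-1}\|^2\le2N\nu_{t-1}^2K_{t-1}$ with $\nu_{t-1}$ bounded, so
$|\langle\Delta_t,m_{t-1}\rangle|\le\frac12F(x_t)+C_NK_{t-1}$. Therefore, on
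$A_{t-1}$,
\[
 \E_t\cC_t\le\cC_{t-1}-\vartheta\rho_t\Bigl(\frac12-\frac{2L\vartheta}\mu\Bigr)F(x_t)
 +C_N\vartheta\rho_tK_{t-1}+C\omega_t^2(1+\cE_{t-1}),
\]
and $\cC_{t-1}\le C_N\cE_{t-1}$. Fix $\vartheta$ small, depending on $N$, and add
\eqref{eq:energy}. Since $\cE_t+\cC_t\ge0$ and $\omega_t^2=o(\rho_t)$, the numbers
$a_t=\E[(\cE_t+\cC_t)\mathbf 1_{A_t}]$ satisfy
\[
 a_t\le(1-c_N\rho_t)a_{t-1}+C\rho_t\eta_t .
\]
As $\eta_{t-1}/\eta_t=1+o(\rho_t)$, induction gives $a_t=O(\eta_t)$. This proves
\eqref{eq:rates} with $\Omega_N=\bigcap_tA_t$. It also shows that $\cE_t\to0$ in
probability, so the almost sure limit of $\cE_t$ is zero.
\end{proof}

\section{Asymptotic Normality}\label{sec:clt}

\begin{proposition}[Polyak--Ruppert CLT]\label{prop:clt}
Assume all hypotheses of Proposition~\ref{prop:energy}. Then \eqref{eq:clt} holds
under either of the following conditions:
\begin{itemize}
\item[(a)] $P_t-P_{t-1}=\cO(t^{-\beta})$ for some $\beta\in((1+\alpha)/2,1]$;
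\item[(b)] $P_t-P_*=\cO(\eta_t^{1/2})$ for some deterministic $P_*\succ0$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $H\Delta_t=g_t-\xi_t+O(\|\Delta_t\|^2)$. By \eqref{eq:rates},
$\sum_{t\le n}\|\Delta_t\|^2=O_p(n^{1-\alpha})=o_p(\sqrt n)$. The martingale
$\sum_{t\le n}(\xi_t-\xi_t(x^*))$ has predictable variation at most
$C\sum_{t\le n}\|\Delta_t\|^2$, so it is $o_p(\sqrt n)$. By the CLT for
$\sum\xi_t(x^*)$, it remains to show that $\sum_{t\le n}g_t=o_p(\sqrt n)$.

Write $g_t=(m_t-m_{t-1})/\rho_t+m_{t-1}$. Summation by parts and \eqref{eq:rates}
bound the sum of the first terms by $O_p(n^{\gamma/2})$. In case (a), sum
$m_t=\eta_t^{-1}P_t^{-1}(\Delta_t-\Delta_{t+1})$ by parts to obtain
$\sum_{t\le n}m_t=O_p(n^{\alpha/2}+n^{1+\alpha/2-\beta})$. In case (b), use instead
\[
 m_t=\eta_t^{-1}P_*^{-1}(\Delta_t-\Delta_{t+1})+P_*^{-1}(P_*-P_t)m_t ,
\]
which gives $O_p(n^{\alpha/2}+n^{1-(\alpha+\gamma)/2})$. Products are bounded by
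Cauchy--Schwarz on $\Omega_N$. Every exponent that appears is below $1/2$.
\end{proof}

\begin{corollary}[Stabilization rate with momentum]\label{cor:rate}
Let $\gamma>\alpha$. Consider adapted symmetric preconditioners with
$p_-I\preceq P_t\preceq p_+I$ and $\|P_t-P_{t-1}\|\le Ct^{-\beta}$, for some positive
constants. Convergence $x_t\to x^*$ holds almost surely for all such
preconditioners and all problems if and only if $\beta>\gamma$. If
$\beta>\max\{\gamma,(1+\alpha)/2\}$, then \eqref{eq:clt} holds as well.
\end{corollary}

\begin{proof}
If $\beta>\gamma$, then \eqref{eq:onesided} holds, and
Propositions~\ref{prop:energy} and~\ref{prop:clt} give the positive statements.
If $\beta\le\gamma$, use Proposition~\ref{prop:mathieu}.
\end{proof}

\section{The Adam Main Theorem and the Gaussian Mean}\label{sec:adam}

\subsection{Preconditioner Verification}

\begin{proposition}[Below the threshold]\label{prop:verify}
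If $\gamma\ge\alpha$ and $\kappa<4$, then Adam satisfies the hypotheses of
Propositions~\ref{prop:energy} and~\ref{prop:clt}.
\end{proposition}

\begin{proof}
Since $v_t\ge\epsilon\mathbf 1$ and $v_t\ge(1-r_t)v_{t-1}$, we may take
$p_+=\epsilon^{-1/2}$ and any $q\in(\kappa/2,2)$. Hence $x_t$ is almost surely
bounded. Write
\begin{equation}\label{eq:v}
 v_t=(1-r_t)v_{t-1}+r_tV(x_t)+r_tw_t,\qquad
 \E_tw_t=0,\quad \E_t\|w_t\|^2\le C(1+\|\Delta_t\|^4).
\end{equation}
Here $\delta\ge\gamma>1/2$. On the event that $x_t$ is bounded, the series
$\sum r_tw_t$ therefore converges almost surely, and summation by parts in
\eqref{eq:v} shows that $v_t$ is bounded. Thus $\inf_t\lambda_{\min}(P_t)>0$, and
\eqref{eq:rates} holds.

Localize to events on which $x_t$ and $v_t$ are bounded by $N$, and note that
$v\mapsto v^{-1/2}$ is Lipschitz on $[\epsilon,\infty)$. If $\delta=1$, then
\eqref{eq:v} gives condition (a) with $\beta=1$. If $\delta<1$, unroll
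\eqref{eq:v} for $v_t-V(x^*)$. The initial term decays faster than any power. The
martingale term is $\cO(r_t^{1/2})$. The moving average of $V(x_s)-V(x^*)$ is
$\cO(\eta_t^{1/2})$, because $V$ is locally Lipschitz. Since $r_t=O(\eta_t)$,
condition (b) holds.
\end{proof}

\subsection{Self-Sustained Oscillations}

\begin{proposition}[Above the threshold]\label{prop:trap}
Fix $\epsilon$ and a schedule with $\gamma\ge\alpha$ and $\kappa>4$. There is a
problem with $d\le2$ and $F$ proportional to $\|x\|^2$ such that, for every $x_1$,
some event $\Omega_0$ has the following properties. On $\Omega_0$ the pair
$(x_t,y_t)$ is bounded, and $x_t\mathbf 1_{\Omega_0}$ does not tend to zero in
probability.
\end{proposition}

The proof is in Appendix~\ref{app:traps} and distinguishes two cases. If
$\delta\ge(\alpha+\gamma)/2$, the buffer $v_t$ can be made slow relative to the
oscillation. Amplitude and buffer then follow a planar averaged system, and we
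give it a stable equilibrium of positive amplitude. If
$\delta<(\alpha+\gamma)/2$, the buffer follows the current position. We then build
a stable circular orbit on which the preconditioner couples two coordinates.

\subsection{Main Theorem}

\begin{theorem}[Sharp threshold for Adam]\label{thm:main}
Consider Adam \eqref{eq:mom}--\eqref{eq:adam} with $\alpha,\gamma\in(1/2,1)$ and
$\delta\in[0,1]$.
\begin{enumerate}
\item[(i)] If $\gamma\ge\alpha$ and $\kappa<4$, then for every problem and every
$x_1$, we have $x_t\to x^*$ almost surely and
$\sqrt n(\overline x_n-x^*)\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1})$.
\item[(ii)] If $\gamma\ge\alpha$ and $\kappa>4$, there is a problem with quadratic
risk and $d\le2$ such that, for every $x_1$, we have $\mathbb P(x_t\to x^*)<1$ and
$\sqrt n(\overline x_n-x^*)$ is not tight.
\item[(iii)] If $\gamma<\alpha$, then $x_t\to x^*$ almost surely for every problem
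and every $x_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Combine Propositions~\ref{prop:energy}--\ref{prop:verify}.

\emph{Part (ii).} Take the problem of Proposition~\ref{prop:trap}, where $x^*=0$.
Almost sure convergence clearly fails. Suppose that $\sqrt n\,\overline x_n$ were
tight, and let $k_n=\lfloor n^\theta\rfloor$ with $1/2<\theta<(\alpha+\gamma)/2$.
Then $k_n^{-1}\sum_{n<t\le n+k_n}x_t\to0$ in probability. On $\Omega_0$,
\eqref{eq:osc} gives $x_{t+1}-x_t=O(\omega_t)$, so this block average differs from
$x_n$ by $O(k_n\omega_n)=o(1)$. Thus $x_n\mathbf 1_{\Omega_0}\to0$ in probability,
a contradiction.

\emph{Part (iii).} See Appendix~\ref{app:over}.
\end{proof}

\begin{remark}[Sharpness of the general conditions]
Letting $\kappa\downarrow4$ in (ii) shows that the constant $2$ in
Proposition~\ref{prop:energy} cannot be increased. If
$(1+\alpha)/2<\delta<\gamma$, then along the trapped paths Adam's own
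preconditioner is uniformly elliptic and has increments $O(t^{-\delta}\log t)$. It
meets the stabilization rate of \cite{AH0} while the iterates fail to converge.
\end{remark}

\subsection{Divergence for a Gaussian Mean}

The problems in Theorem~\ref{thm:main}(ii) have specially shaped noise. On an open
set of exponents, the simplest estimation problem already fails.

\begin{theorem}[Unbounded iterates]\label{thm:gauss}
Let $1/2<\alpha<\delta<\gamma<1$, and let $f(x,\zeta)=\frac12(x+\sigma\zeta)^2$ on
$\mathbb R$, with $\sigma>0$ and standard normal $\zeta$.
\begin{enumerate}
\item[(i)] For every $x_1$, Adam satisfies $\mathbb P(\sup_t|x_t|=\infty)>0$.
\item[(ii)] Fix $x\ne0$ and start the recursion at index $T$ from $x_T=x$,
$m_{T-1}=0$, $v_{T-1}=V(x)$. Then
$\mathbb P(\sup_t|x_t|=\infty)\ge1-C_xT^{1-2\alpha}$.
\end{enumerate}
\end{theorem}

Thus a fixed displacement from the minimizer, however small, is almost certain to
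be amplified without bound if it occurs late in the schedule.

\begin{proof}[Proof sketch; full proof in Appendix~\ref{app:gauss}]
Scale so that $\epsilon+\sigma^2=1$. The mean dynamics are
$\dot x=-\omega y/\sqrt v$, $\dot y=\omega x-\rho y$ and $\dot v=r(1+x^2-v)$. The
function
\begin{equation}\label{eq:L}
 \cL=\tfrac12y^2+\tfrac12\sqrt v\,x^2-\Gamma(v),\qquad
 \Gamma(v)=\tfrac16(\sqrt v-1)^2(\sqrt v+2),
\end{equation}
satisfies the exact identity
\begin{equation}\label{eq:Ldot}
 \dot\cL=\frac r{4\sqrt v}\,(1+x^2-v)^2-\rho y^2 .
\end{equation}
Any lag of $v$ behind its target, of either sign, raises $\cL$. At fixed amplitude
the first term averages to order $\min\{r,\omega^2/r\}$. This dominates $\rho$
precisely when $\rho\ll r\ll\eta$.
\end{proof}

\section{Conclusion}

Once the momentum gain decays at least as fast as the step size, the reliability
of Adam depends on the relative memory of its two buffers. If
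$(1-\beta_{2,t})/(1-\beta_{1,t})$ tends to a limit below $4$, the averaged iterate
is efficient from any starting point. This includes SA-Adam, for which the limit
is zero. If the limit exceeds $4$, the preconditioner can sustain an oscillation
that decreasing step sizes do not remove. We have not decided the boundary value
$\kappa=4$, and constant $\beta_1$ lies outside our schedules. It is also open
whether Theorem~\ref{thm:gauss} extends to quadratic risks with a non-diagonal
Hessian.

\appendix
\section*{Appendix}

\section{Tools for the Constructions}

In Appendices A--C we assume $\gamma\ge\alpha$. The state
$z_t=(x_t,y_t,v_{t-1})$ is $\cF_{t-1}$-measurable, and a generic state is written
$(x,y,v)$.

\subsection{Barriers and Accessibility}

\begin{lemma}[Barrier]\label{lem:barrier}
Let $W_t$ be $\cF_{t-1}$-measurable and let $a<b$. Suppose that, for all large
$t$, on $\{W_t\le b\}$ we have $W_{t+1}\le W_t+D_t$ with $\E_tD_t^2\le C\eta_t^2$,
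and on $\{a\le W_t\le b\}$ we have $\E_tD_t\le C\eta_t^2$. Then for large $T$, on
$\{W_T\le a\}$,
\[
 \mathbb P(W_t\le b\text{ for all }t\ge T\mid\cF_{T-1})\ge1-C'T^{1-2\alpha}.
\]
\end{lemma}

\begin{proof}
Use $(w+D-a)_+^2\le(w-a)_+^2+2(w-a)_+D+D^2$. Until $W_t$ first exceeds $b$, the
conditional mean of $(W_t-a)_+^2$ grows by $O(\eta_t^2)$ per step. At that time its
value exceeds $(b-a)^2$. Apply Markov's inequality to the stopped process.
\end{proof}

\begin{lemma}[Accessibility]\label{lem:access}
Suppose the conditional law of each $g_t$ has an everywhere positive density. Fix
$x_1,x^\circ,y^\circ$ and $v^\circ\ge\epsilon\mathbf 1$. For all large $T$, the
support of $z_T$ contains a point $(x^\circ,y^\circ+o(1),v^{(T)})$ with $v^{(T)}$
bounded in $T$. If $y^\circ=0$, then $v^{(T)}\to v^\circ$.
\end{lemma}

\begin{proof}
The vector $(g_1,\dots,g_{T-1})$ has full support, and $z_T$ is a continuous
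function of it. So we may choose the gradients freely, one coordinate at a time.
For $s\in[-1,1]$ and $1\le t<T$, prescribe
\[
 m_t=\tfrac12(-1)^t\rho_t\sqrt{v^\circ-\epsilon}+s\,t^{\alpha-1}
 +\nu_Ty^\circ\bigl(1-\omega_T(T-1-t)\bigr)_+
\]
by taking $g_t=m_{t-1}+(m_t-m_{t-1})/\rho_t$. These gradients are bounded
uniformly in $s,t,T$, so $v_t$ is bounded too. Also $y_T=y^\circ+o(1)$. The first
and third terms of $m_t$ contribute $O(1)$ to $x_T$. The second contributes
$-s\sum_{t<T}\eta_tP_tt^{\alpha-1}$, and this sum is at least $c\log T$. By the
intermediate value theorem, some $s$ gives $x_T=x^\circ$. If $y^\circ=0$, then
$g_t^2+\epsilon\to v^\circ$ uniformly in $s$, and hence $v_t\to v^\circ$.
\end{proof}

\subsection{The Scalar Generator}

Let $d=1$ and $g_t=x_t+\sigma(x_t)\zeta_t$, where $\zeta_t$ is standard normal and
$\sigma$ is smooth, bounded and positive. Then $V(x)=\epsilon+x^2+\sigma(x)^2$. Put
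$p=v^{-1/2}$ and
\[
 e=\tfrac12(x^2+py^2),\qquad \cR=-py\,\partial_x+x\,\partial_y,\qquad
 \cA_t=\omega_t\cR-\tilde\rho_ty\,\partial_y+r_t(V(x)-v)\,\partial_v .
\]
Call a smooth function of the state \emph{admissible} if it is constant for large
$e$ and is bounded, together with its first two derivatives, in the coordinates
$(x,\sqrt p\,y,\log v)$.

\begin{lemma}[One-step expansion]\label{lem:gen}
Let $\delta\ge\alpha$ and let $\varphi$ be admissible. Uniformly over all states,
\[
 \E_t[\varphi(z_{t+1})-\varphi(z_t)]=\cA_t\varphi(z_t)+O(\eta_t^2),\qquad
 \E_t[(\varphi(z_{t+1})-\varphi(z_t))^2]=O(\eta_t^2).
\]
\end{lemma}

\begin{proof}
The gains $\omega_t,\tilde\rho_t,r_t$ are all $O(\eta_t)$. On $\{e\le e_1\}$, the
moments of $g_t$ are bounded, and
$v_t/v_{t-1}=1+r_t((g_t^2+\epsilon)/v_{t-1}-1)\ge1/2$. Expand the logarithm and the
negative powers of this ratio to first order, and use \eqref{eq:osc}. The
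increment of each of $x,\sqrt p\,y,\log v$ is then $O(\eta_t)$ in $L^2$, and its
mean is given by $\cA_t$ up to $O(\eta_t^2)$, uniformly in $v\ge\epsilon$. Taylor's
formula gives both claims on this set.

Now let $e=e(z_t)>e_1\ge1$ and $|\zeta_t|\le\eta_t^{-1/2}$. With the factor
$\sqrt p$ held fixed, the point $(x,\sqrt p\,y)$ moves by $o(\sqrt e)$. Moreover
$v_t/v_{t-1}\le Ce$. Hence $e(z_{t+1})\ge c\sqrt e$, with $c$ independent of $e_1$.
For $e_1$ large, $\varphi$ does not change, and $\cA_t\varphi(z_t)=0$. The event
$|\zeta_t|>\eta_t^{-1/2}$ has probability $O(\eta_t^2)$.
\end{proof}

\subsection{Averaging}

In the coordinates $x=\sqrt{2e}\cos\phi$, $\sqrt p\,y=\sqrt{2e}\sin\phi$, we have
$\cR=\sqrt p\,\partial_\phi$. Let $R_s$ be rotation by the angle $s$, and let
$\overline\varphi$ be the average of $\varphi\circ R_s$ over $s$. The smooth
function
\[
 \varphi^\sharp=\frac1{2\pi\sqrt p}\int_0^{2\pi}s\,(\overline\varphi-\varphi)\circ R_s\,ds
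 \qquad\text{satisfies}\qquad \cR\varphi^\sharp=\overline\varphi-\varphi .
\]
The same definitions, with $p=1$, apply to $\cR=-y\cdot\partial_x+x\cdot\partial_y$
on $\mathbb R^2\times\mathbb R^2$.

\begin{lemma}[Trapping band]\label{lem:band}
In either setting, let $\cS$ be a smooth vector field. Let $Q\ge0$ be continuous
and rotation invariant, and smooth near the compact set $\{Q\le5b\}$, on which
$\overline{\cS Q}\le-cQ$. Then there are smooth functions $\tilde Q,\chi$, constant
outside a compact set, and $s_0,c'>0$, such that for $0<s\le s_0$ the function
$U_s=\tilde Q+s\chi$ satisfies
\[
 U_s\le b/2\ \text{ on }\{Q=0\},\qquad \{U_s\le3b\}\subset\{Q<4b\},
\]
and $(\cR+s\cS)U_s\le-c's$ on $\{b\le U_s\le3b\}$.
\end{lemma}

\begin{proof}
On $\{Q\le4b\}$ let $\tilde Q=Q$ and $\chi=(\cS Q)^\sharp$. Extend them so that
$\tilde Q\ge4b$ elsewhere. For small $s$ we have $|s\chi|\le b/2$, which gives the
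first two claims. On the band, $b/2\le Q<4b$ and
$(\cR+s\cS)U_s=s\,\overline{\cS Q}+s^2\cS\chi\le-c's$.
\end{proof}

\section{Proof of Proposition~\ref{prop:trap}}\label{app:traps}

Two rescalings are available. Replacing $f(x,\zeta)$ by
$\lambda^{-1}f(\lambda x,\zeta)$ is equivalent to multiplying all $\eta_t$ by
$\lambda$. Multiplying $f$ by a constant is equivalent to changing $\epsilon$. As
we may choose the problem, we may choose $\epsilon$ and take $\eta_0$ as large as
we wish. Note also that $\kappa>4$ forces $\delta\le\gamma<1$.

\subsection{A Slow Buffer: $\delta\ge(\alpha+\gamma)/2$}

Use the scalar model, with $f(x,\zeta)=x^2/2+\zeta\int_0^x\sigma$. Let
\[
 \lambda=1-4/\kappa\in(0,1],\qquad \cS=(V(x)-v)\,\partial_v-\kappa^{-1}y\,\partial_y .
\]
With $s_t=r_t/\omega_t$ we have $\cA_t=\omega_t(\cR+s_t\cS)+o(r_t)\,y\,\partial_y$.

\emph{The averaged system.} Direct calculation gives
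$\cS e=\frac14py^2(\lambda-V(x)/v)$. Therefore
\begin{equation}\label{eq:avg}
 \overline{\cS e}=\frac e4\Bigl(\lambda-\frac{V_1(e)}v\Bigr),\qquad
 \overline{\cS v}=V_0(e)-v,
\end{equation}
where, with integrals over $x^2<2e$,
\[
 V_0(e)=\frac1\pi\int\frac{V(x)}{\sqrt{2e-x^2}}\,dx,\qquad
 V_1(e)=\frac1{\pi e}\int V(x)\sqrt{2e-x^2}\,dx .
\]
The planar field \eqref{eq:avg} vanishes where $V_1/V_0=\lambda$ and $v=V_0$. Since
$(eV_1)'=V_0$, its Jacobian at such a point has
\[
 \text{trace}=-1-\tfrac14(1-\lambda),\qquad
 \text{determinant}=\tfrac e4\,(V_1/V_0)' .
\]

\emph{The noise.} Let $\sigma(x)=1+N\psi(N(x-1))$, where $\psi\ge0$ is smooth with
compact support and $\int\psi^2=1$. As $N\to\infty$, the function $V/N$
concentrates to a unit mass at $x=1$. Consequently
\[
 V_1(e)/V_0(e)\to2-1/e\qquad\text{in $C^1$ on compact subsets of }(1/2,\infty).
\]
The limit has positive slope and equals $\lambda$ at $e=1/(2-\lambda)$, which
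exceeds $1/2$ because $\kappa>4$. Fix $N$ large. Then \eqref{eq:avg} has a linearly
stable equilibrium $(e^\circ,v^\circ)$ with $e^\circ>0$ and $v^\circ>\epsilon$.

\emph{Capture.} Let $Q(e,v)$ be a quadratic Lyapunov function of this equilibrium.
Choose $b$ so small that Lemma~\ref{lem:band} applies, and that $e\ge e^\circ/2$
and $v>\epsilon$ on $\{Q\le5b\}$. None of these objects depends on $\eta_0$. Take
$\eta_0$ so large that $\limsup s_t<s_0$, and put $W_t=U_{s_t}(z_t)$. By
Lemma~\ref{lem:gen}, the increment of $W_t$ has conditional second moment
$O(\eta_t^2)$. On $\{b\le W_t\le3b\}$, its conditional mean is at most
\[
 -c'r_t+o(r_t)+O(1/t)\le0 .
\]
Lemma~\ref{lem:access}, with target $(\sqrt{2e^\circ},0,v^\circ)$, gives
$\mathbb P(W_T\le b)>0$ for large $T$. By Lemma~\ref{lem:barrier}, the event
$\Omega_0=\{Q(z_t)<4b\text{ for all }t\ge T\}$ has positive probability.

\emph{Non-convergence.} On $\Omega_0$, for $t\ge T$, the state stays in a fixed
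compact set and $e\ge e^\circ/2$. So if $|x_n|$ is small, then $|y_n|\ge c$. The
series $\sum\tilde\omega_t\xi_t$ converges almost surely. By \eqref{eq:osc},
between $n$ and $n'=n+\lfloor\tau/\omega_n\rfloor$ the variable $y_t$ changes by at
most $C\tau+o(1)$. For a small fixed $\tau$ it keeps its sign and has modulus at
least $c/2$, whence $|x_{n'}-x_n|\ge c''\tau$. Thus
$\liminf_n(|x_n|+|x_{n'}|)>0$ almost surely on $\Omega_0$, and
$x_n\mathbf 1_{\Omega_0}$ cannot tend to zero in probability.

\subsection{A Fast Buffer: $\delta<(\alpha+\gamma)/2$}

Let $d=2$ and $\epsilon=1/4$. In this subsection $x^1,x^2,y^1,y^2$ denote
coordinates.

\emph{A stable circular orbit.} Put $X=x^1+ix^2$ and $Y=y^1+iy^2$, and define
\[
 k_1=2\operatorname{Im}(X^4+X^2),\qquad k_2=2\operatorname{Im}(X^4-X^2),\qquad
 \cS=-(|X|^2-1)\sum_{j=1}^2k_j\,y^j\,\partial_{x^j}.
\]
The variables $A=(X+iY)/2$ and $B=(X-iY)/2$ satisfy $\cR A=iA$ and $\cR B=-iB$.
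Write $A=(1+a)e^{i\phi}$ and $B=we^{i\phi}$, and let $Q=a^2+|w|^2$. The set
$\{Q=0\}$ is the orbit $X=e^{i\phi}$, $Y=-ie^{i\phi}$. On it,
\[
 k_1y^1+ik_2y^2=2Y\sin4\phi+2\overline Y\sin2\phi=e^{i\phi}-e^{5i\phi}.
\]
We also have $|X|^2-1=2(a+\operatorname{Re}w)+O(Q)$ and
$\cS Q=\operatorname{Re}[(a+\bar w)e^{-i\phi}\,\cS X]$. Hence
\[
 \cS Q=-2(a+\operatorname{Re}w)\,
 \operatorname{Re}\bigl[(a+\bar w)(1-e^{4i\phi})\bigr]+O(Q^{3/2}).
\]
Along a rotation, $a$ is constant and $w$ is proportional to $e^{-2i\phi}$. The
term $(a+\bar w)e^{4i\phi}$ has frequencies $4$ and $6$, so it is orthogonal to
$a+\operatorname{Re}w$. This leaves
\[
 \overline{\cS Q}=-2a^2-|w|^2+O(Q^{3/2}).
\]
Apply Lemma~\ref{lem:band} with $b$ so small that $1/2<|X|<2$ on $\{Q\le5b\}$. Fix
a small $s$, and choose smooth functions $\pi_j:\mathbb R^2\to[1/2,3/2]$, constant
outside a compact set, with $\pi_j=1+s(|X|^2-1)k_j$ for $|X|\le2$. With $U=U_s$ and
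$\cG=\sum_j(x^j\partial_{y^j}-\pi_j(x)y^j\partial_{x^j})$, we obtain
\begin{equation}\label{eq:GU}
 \cG U\le-c_0<0\qquad\text{on }\{b\le U\le3b\}.
\end{equation}

\emph{A loss whose preconditioner is close to $\pi$.} Let
$\sigma_j=(\pi_j^{-2}-1/4)^{1/2}$. For small $h>0$, let $\Lambda$ be smooth,
$1$-periodic and of mean zero, with $|\Lambda'|\le1$, and with $|\Lambda'|=1$
outside a fraction $h$ of the period. Define
\[
 f(x,\zeta)=\frac h2\|x\|^2+h\sum_{j=1}^2\sigma_j(x)\,\Lambda(x^j/h+\theta_j)
 +h\langle Z,x\rangle ,
\]
where $\theta_1,\theta_2$ are uniform on $[0,1]$, $Z$ is standard normal, and all
are independent. (The middle term is a corrugation, as in convex integration
\cite{Gromov}.) This is a problem with $F=\frac h2\|x\|^2$, and its gradients have
positive densities. For bounded $x$,
$\partial_jf=\sigma_j\Lambda'(x^j/h+\theta_j)+O(h(1+\|Z\|))$. So on $\{U\le3b\}$,
\begin{equation}\label{eq:J}
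 J_t:=\|g_t\odot g_t+\epsilon\mathbf 1-\pi(x_t)^{-2}\|
 \quad\text{satisfies}\quad\E_tJ_t\le Ch,
\end{equation}
with $C$ independent of $h$. Powers of $\pi$ are taken coordinatewise.

\emph{Capture.} To absorb the curvature $h$, redefine
$\omega_t=\sqrt{h\eta_t\rho_t}$ and $y_t=m_{t-1}/(\sqrt h\,\nu_t)$. Then
\eqref{eq:osc} holds with $g_t/h=x_t+\xi_t/h$ in place of $g_t$. Let
$d_t=\|v_{t-1}-\pi(x_t)^{-2}\|$. The function $v^{-1/2}$ is $4$-Lipschitz on
$[1/4,\infty)$, so
\[
 \|P_t-\mathrm{Diag}\,\pi(x_t)\|\le4(d_t+J_t),\qquad
 d_{t+1}\le(1-r_t)d_t+r_tJ_t+C\|x_{t+1}-x_t\| .
\]
Put $q_t=\omega_t/r_t$. Then $q_t\to0$, and
$q_{t+1}(1-r_t)\le q_t(1-r_t/2)$ for large $t$. On $\{U(z_t)\le3b\}$, with
remainders measured in conditional $L^2$,
\begin{align*}
 U(z_{t+1})-U(z_t)&\le\omega_t\bigl[\cG U+h^{-1}\langle\nabla_yU,\xi_t\rangle
   +C_1(d_t+J_t)\bigr]+C_1\rho_t+o(\omega_t),\\
 q_{t+1}d_{t+1}-q_td_t&\le\omega_t(-d_t/2+2J_t)+o(\omega_t).
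\end{align*}
The constant $C_1$ does not depend on $h$ or $\eta_0$. Set
$W_t=U(z_t)+2(C_1+1)q_td_t$ and $d_*=c_0+\sup|\cG U|$. On $\{W_t\le3b\}$ we get
$W_{t+1}\le W_t+D_t$, where
\[
 D_t=\omega_t\bigl[\cG U-\min(d_t,d_*)+h^{-1}\langle\nabla_yU,\xi_t\rangle
 +(5C_1+4)J_t\bigr]+C_1\rho_t+o(\omega_t).
\]
In particular $\E_tD_t^2=O(\eta_t^2)$.

Suppose that $2b\le W_t\le3b$ and $t$ is large. If $U\ge b$, then \eqref{eq:GU}
applies. If $U<b$, then $q_t\to0$ forces $d_t\ge d_*$. In both cases,
\eqref{eq:J} gives
\[
 \E_tD_t\le\omega_t\bigl[-c_0+Ch+C_1\sqrt{\rho_t/(h\eta_t)}+o(1)\bigr].
\]
Choose $h$ small and then $\eta_0$ large, so that this is eventually negative.
Lemma~\ref{lem:access}, with a target on $\{Q=0\}$, gives
$\mathbb P(W_T\le2b)>0$ for large $T$. By Lemma~\ref{lem:barrier}, the event
$\Omega_0=\{W_t\le3b\text{ for all }t\ge T\}$ has positive probability. On it,
$(x_t,y_t)$ is bounded and $\|x_t\|\ge1/2$ for $t\ge T$. \qed

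\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Divide $x$, $m$, $\sigma$ and $\eta_t$ by $(\epsilon+\sigma^2)^{1/2}$, and divide
$v$ and $\epsilon$ by its square. We may thus assume $V(x)=1+x^2$. Put
$u=1+x^2-v$. The function \eqref{eq:L} equals $\cL=\sqrt v\,e-\Gamma(v)$, and
$\Gamma'(v)=p(v-1)/4$. Hence $\cR\cL=0$ and
\[
 \cA_t\cL=\tfrac14r_t\,p\,u^2-\tilde\rho_ty^2 .
\]
At $z^\circ=(x,0,1+x^2)$ with $x\ne0$, we have
$\cL(z^\circ)=\frac13((1+x^2)^{3/2}-1)>0$. Put $\ell=\cL(z^\circ)/5$ and
\[
 e_0=\inf_{v\ge\epsilon}\frac{\ell/2+\Gamma(v)}{\sqrt v}>0 ,
\]
so that $\cL\ge\ell/2$ implies $e\ge e_0$.

\emph{Step 1: pumping exceeds damping.} Let $K=32\max(1,1/e_0)$ and
$G=\frac K4pu^2-y^2$. Since $u=(1+e-v)+e\cos2\phi$, minimizing a quadratic in
$v$ gives
\[
 \overline G=p\Bigl[\frac K4(1+e-v)^2+\frac K8e^2-ve\Bigr]
 \ge p\Bigl[\Bigl(\frac K8-1-\frac1K\Bigr)e^2-e\Bigr].
\]
Thus $\overline G\ge pe>0$ wherever $e\ge e_0$. Let $\psi(v)\in[0,1]$ be smooth.
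Because $\rho_t=o(r_t)$ and $\nu_t\to0$, the following hold uniformly on compact
sets:
\begin{align*}
 \cA_t\cL&\ge\rho_tG+\tfrac18r_tpu^2-o(\rho_t),\\
 \nu_t\cA_t(\psi G^\sharp)&\ge\rho_t\psi\,(\overline G-G)-C\nu_tr_t|u|-o(\rho_t).
\end{align*}
Moreover $\frac18r_tpu^2-C\nu_tr_t|u|\ge-C'\nu_t^2r_t=-C'\rho_tr_t/\eta_t$, which
is $o(\rho_t)$ because $\delta>\alpha$. Therefore
\begin{equation}\label{eq:pump}
 \cA_t(\cL+\nu_t\psi G^\sharp)\ge\rho_t\bigl[\psi\overline G+(1-\psi)G-o(1)\bigr].
\end{equation}

\emph{Step 2: a barrier valid for all $v$.} The level sets of $\cL$ are not
compact, so we modify it for large $v$. As $\Gamma(v)\sim v^{3/2}/6$, there is
$v_*\ge1+x^2$ such that
\begin{equation}\label{eq:far}
 v\ge v_*\ \text{ and }\ \sqrt v\,e-\Gamma(v)\le4\ell
 \qquad\Longrightarrow\qquad1+2e\le v/2 .
\end{equation}
At such states $u\le-v/2$ and $y^2\le v^{3/2}/2$, so $G>0$. Take $\psi=1$ for
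$v\le v_*$ and $\psi=0$ for $v\ge2v_*$. Let $\hat v(v)\le v$ be smooth and
nondecreasing, equal to $v$ for $v\le2v_*$, and constant for $v\ge3v_*$. Define
\[
 \Phi=\sqrt{\hat v}\,e-\Gamma(\hat v).
\]
On $\{\Phi\le5\ell\}$ the variable $e$ is bounded. We can therefore choose
admissible functions $\tilde\Phi$ and $\chi$ that equal $\Phi$ and $\psi G^\sharp$
on $\{\Phi\le4\ell\}$, with $\tilde\Phi\ge4\ell$ elsewhere. Let
$W_t=-(\tilde\Phi+\nu_t\chi)(z_t)$. By Lemma~\ref{lem:gen}, its increment has
conditional second moment $O(\eta_t^2)$.

For large $t$, the band $-3\ell\le W_t\le-\ell$ lies in $\{\ell/2\le\Phi<4\ell\}$.
The part with $v\le2v_*$ lies in a compact set on which $\Phi=\cL$ and
$\psi\overline G+(1-\psi)G>0$. There \eqref{eq:pump} gives
$\E_t[W_{t+1}-W_t]\le-c\rho_t+O(1/t)\le0$.

On the part with $v>2v_*$, we have $\chi=0$. Applying \eqref{eq:far} to
$(e,\hat v)$ gives $1+2e\le\hat v/2\le v/2$, so $u\le-v/2$. Hence
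\[
 \cA_t\Phi=\sqrt{\hat v}\,py^2\Bigl(-\frac{r_tu}{4v}-\tilde\rho_t\Bigr)
 +r_tu\,\hat v'(v)\,\frac{1+2e-\hat v}{4\sqrt{\hat v}}\ \ge0 ,
\]
and $\E_t[W_{t+1}-W_t]\le C\eta_t^2$.

Lemma~\ref{lem:barrier} now applies. If $z_T$ lies in a fixed small neighborhood
of $z^\circ$ and $T$ is large, then $W_T\le-3\ell$. With conditional probability at
least $1-CT^{1-2\alpha}$, we then have $\Phi(z_t)\ge\ell/2$, and so
\begin{equation}\label{eq:stay}
 e(z_t)\ge e_0\qquad\text{for all }t\ge T .
\end{equation}

\emph{Step 3: escape.} Let $\mathcal K\subset\{e\ge e_0\}$ be compact. Choose
admissible functions equal to $\cL$ and $G^\sharp$ near $\mathcal K$. By
\eqref{eq:pump} with $\psi\equiv1$, they give a bounded process whose conditional
mean increment is at least $c\rho_t$ while $z_t\in\mathcal K$. Stopping at the exit
time gives, for large $T'$,
\[
 \sum_{t\ge T'}\rho_t\,\mathbb P(z_s\in\mathcal K\text{ for }T'\le s\le t)<\infty .
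\]
Since $\sum\rho_t=\infty$, staying in $\mathcal K$ forever has probability zero.
Thus $z_t$ is almost surely unbounded on the event \eqref{eq:stay}.

It remains to see that $z_t$ is almost surely bounded on the event that $x_t$ is.
The buffer $v_t$ is then bounded, by the argument following \eqref{eq:v}. The
series $\sum\tilde\omega_t\xi_t$ converges and $\nu_n\to0$. So \eqref{eq:osc} gives
$y_t=(1+o(1))y_n+O(1)$ uniformly for $n\le t\le n'=n+\lfloor1/\omega_n\rfloor$.
Consequently $|x_{n'}-x_n|\ge c|y_n|-C$, with constants depending on the path, and
$y_n$ is bounded.

Therefore $\sup_t|x_t|=\infty$ almost surely on \eqref{eq:stay}. This proves (ii).
By Lemma~\ref{lem:access}, from any $x_1$ the state $z_T$ lies near $z^\circ$ with
positive probability for all large $T$, which proves (i). \qed

\section{Proof of Theorem~\ref{thm:main}(iii)}\label{app:over}

We follow the tracking argument of \cite{Guo}. Let $\gamma<\alpha$,
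$p_+=\epsilon^{-1/2}$ and $b_t=m_t-\nabla F(x_t)$. Define
\[
 U_t=F(x_{t+1})+\frac{\eta_t}4\|m_t\|_{P_t}^2+p_+\frac{\eta_t}{\rho_t}\|b_t\|^2,\qquad
 Z_t=\frac{\eta_t}2\|\nabla F(x_t)\|_{P_t}^2+\frac{p_+\eta_t}4\|b_t\|^2 .
\]
For large $t$, smoothness and polarization of $\langle\nabla F(x_t),P_tm_t\rangle$
give
\begin{equation}\label{eq:over}
 U_t+Z_t\le F(x_t)+p_+\frac{\eta_t}{\rho_t}\Bigl(1+\frac34\rho_t\Bigr)\|b_t\|^2 .
\end{equation}
From $b_t=(1-\rho_t)(b_{t-1}+\nabla F(x_{t-1})-\nabla F(x_t))+\rho_t\xi_t$ we get
\[
 \E_t\|b_t\|^2\le(1-\rho_t)\|b_{t-1}\|^2
 +\frac{L^2p_+\eta_{t-1}^2}{\rho_t}\|m_{t-1}\|_{P_{t-1}}^2+C\rho_t^2(1+F(x_t)).
\]
Since $\eta_t/\rho_t\to0$, these combine to
$\E_t[U_t+Z_t]\le(1+C\omega_t^2)U_{t-1}+C\omega_t^2$. Hence, almost surely, $U_t$
converges, $x_t$ is bounded and $\sum Z_t<\infty$. By \eqref{eq:over} and strong
convexity, $Z_t\ge c\,\eta_t\lambda_{\min}(P_t)U_t$.

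On $\Omega_N=\{\sup_t\|x_t\|\le N\}$ we have $\E[\|v_t\|\mathbf 1_{\Omega_N}]\le C_N$.
Fatou's lemma gives $\liminf_nn^{-1}\sum_{t\le n}\|v_t\|<\infty$ almost surely. By
Jensen's inequality, $\sum_{t\le n}\lambda_{\min}(P_t)\ge cn$ along a subsequence,
with $c$ depending on the path. So $\sum\eta_t\lambda_{\min}(P_t)=\infty$, and the
limit of $U_t$ must be zero. \qed

\begin{thebibliography}{99}\small
\bibitem{AH} S. An and X. Huo. A Polyak--Ruppert central limit theorem for SA-Adam with momentum and non-convergent adaptive preconditioning. arXiv:2606.17364, 2026.
\bibitem{AH0} S. An and X. Huo. When does dynamic preconditioning preserve the Polyak--Ruppert CLT? A stabilization threshold. arXiv:2604.23498, 2026.
\bibitem{Baelde} M. Baelde. Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs. arXiv:2610.23788, 2026.
\bibitem{BB} A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.} 31, 2021.
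\bibitem{BBHS} A. Barakat, P. Bianchi, W. Hachem and S. Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. \emph{Electron. J. Stat.} 15, 2021.
\bibitem{BG} A. Belotto da Silva and M. Gazeau. A general system of differential equations to model first-order adaptive algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{Benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
\bibitem{BW} S. Bock and M. Wei\ss. Non-convergence and limit cycles in the Adam optimizer. \emph{ICANN}, 2019.
\bibitem{DJ} S. Dereich and A. Jentzen. Central limit theorem for the averaged Adam optimizer. arXiv:2606.21433, 2026.
\bibitem{GPS} S. Gadat, F. Panloup and S. Saadane. Stochastic heavy ball. \emph{Electron. J. Stat.} 12, 2018.
\bibitem{Gromov} M. Gromov. \emph{Partial Differential Relations}. Springer, 1986.
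\bibitem{Guo} Z. Guo, Y. Xu, W. Yin, R. Jin and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.
\bibitem{Adam} D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{KY} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{LP} R. Leluc and F. Portier. Asymptotic analysis of conditioned stochastic gradient descent. \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{MWE} C. Ma, L. Wu and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. \emph{Mathematical and Scientific Machine Learning}, 2021.
\bibitem{PJ} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem{Reddi} S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
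\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
\bibitem{Ruppert} D. Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.
\bibitem{SVM} J. A. Sanders, F. Verhulst and J. Murdock. \emph{Averaging Methods in Nonlinear Dynamical Systems}. Springer, 2007.
\bibitem{Tang} K. Tang, W. Liu, Y. Zhang and X. Chen. Acceleration of stochastic gradient descent with momentum by averaging: finite-sample rates and asymptotic normality. arXiv:2305.17665, 2023.
\bibitem{WN} B. Wang and N. Ning. On the convergence of continuous-time AdamW. arXiv:2611.20437, 2026.
\bibitem{Zhang} Y. Zhang, C. Chen, N. Shi, R. Sun and Z.-Q. Luo. Adam can converge without any modification on update rules. \emph{NeurIPS}, 2022.
\end{thebibliography}

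\end{document}
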